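\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide,float,algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tx}{\tilde x}
\newcommand{\tX}{\tilde X}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cre}{c_{\mathrm{RE}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sparse Linear Regression with Heavy Tails and Outliers:\\
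Tractable Estimation beyond the Square-Root Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate an $s$-sparse coefficient vector in $\R^d$ when the covariates have only finite kurtosis, the noise is heavy-tailed and may depend on the covariates, and a fraction $\ep$ of the $n$ observations is adversarial. Sasai and Fujisawa bounded the error caused by the outliers by $(\|\Sigma\|_\op\ep)^{1/2}$ and asked whether a tractable estimator can reach the optimal order $\ep^{3/4}$. We give a polynomial-time estimator for which this error is of order $s^{1/4}\ep^{3/4}+s^{1/2}\ep$ once $n\gtrsim s^2\ep^{-1}\log d$. The covariance $\Sigma$ is unknown, its operator norm is arbitrary, and no sum-of-squares certificate is assumed. If $\Sigma$ is known, or has a bounded number of non-zero entries in each row, we obtain the optimal order $\ep^{3/4}$. If each coordinate has eight moments, $n\gtrsim s^2\log d$ suffices for the first bound, and a low-degree lower bound indicates that the factor $s^{1/4}$ cannot then be replaced by a smaller power.
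\end{abstract}

\section{Introduction}
Sparsity makes regression possible with a sample size that is only logarithmic in the dimension. We study how much accuracy an efficient method must give up when the data are also heavy-tailed and partly corrupted. The uncontaminated model is
\begin{equation}\label{model}
y_i=x_i^\top\beta^*+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where the pairs $(x_i,\xi_i)$ are independent copies of $(x,\xi)\in\R^d\times\R$, $d\ge3$, and $\beta^*$ has at most $s$ non-zero entries. Write $\Sigma=\E xx^\top$ and $\|v\|_\Sigma=\|\Sigma^{1/2}v\|_2$. The tails of $x$ are restricted as follows.

\begin{definition}[Finite kurtosis]
The vector $x$ has finite kurtosis with constant $K\ge1$ if $\E\ip{v}{x}^4\le K^4\|v\|_\Sigma^4$ for all $v\in\R^d$.
\end{definition}

After inspecting the whole sample, an adversary chooses a set $\cO$ of at most $o$ indices and overwrites those observations. We see $\{Y_i,X_i\}_{i=1}^n$, where $(Y_i,X_i)=(y_i,x_i)$ for $i\in\cI=\{1,\dots,n\}\setminus\cO$. The integer $o\ge1$ is a known upper bound. For a failure probability $\delta\in(0,1)$, put
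\[
\ep=o/n,\qquad L=\log(d/\delta),\qquad \rho=\sqrt{L/n}.
\]

For noise with $\E|\xi|\le\sigma$, Sasai and Fujisawa \cite[Theorem 3.1]{SF} constructed a tractable estimator with error of order
\begin{equation}\label{old}
(1+\sigma)\Big(\sqrt{sL/n}+\sqrt{\|\Sigma\|_\op\,\ep}\Big).
\end{equation}
They require $n\gtrsim s^2L$, together with conditions on $\|\beta^*\|_1$ and $\|\beta^*\|_\infty$. They pointed out that the optimal dependence on the outliers is $\ep^{3/4}$, and left open whether it can be attained efficiently. Later work reaches this exponent either by assuming a sum-of-squares certificate for the fourth moments \cite{LN} or by paying a factor $d^{1/8}$ \cite{HT}.

We reach the exponent $3/4$ under the assumptions of \cite{SF} alone, with a sample size logarithmic in $d$. For a general unknown $\Sigma$, the price is a factor $s^{1/4}$. For a known or row-sparse $\Sigma$, the factor disappears. We also remove the dependence on $\|\Sigma\|_\op$, the conditions on the size of $\beta^*$, and the additive $1$ in $1+\sigma$.

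Section \ref{sec:main} contains the estimator, the main theorem and a comparison with earlier results. Section \ref{sec:eight} treats covariates whose coordinates have eight moments and examines whether the factor $s^{1/4}$ is necessary. All proofs are in the appendix.

\section{Method, result and related work}\label{sec:main}
We begin with an informal version of the result. If $n\ge s^2L/\ep$ or $n\ge s^5L$, then with probability at least $1-\delta$ our polynomial-time estimator satisfies
\begin{equation}\label{rough}
\|\hat\beta-\beta^*\|_\Sigma\lesssim\lambda\Big(\sqrt{\frac{sL}{n}}+s^{1/4}\ep^{3/4}+s^{1/2}\ep\Big),
\end{equation}
provided that the bracket is below a constant. Here $\lambda$ is the scale of the noise. The last term matters only for $\ep>1/s$. Throughout, $\lesssim$ hides factors that depend only on $K$ and on the restricted eigenvalue constants $\kappa,\cre$ defined below. We do not optimize these factors, and all comparisons are for fixed $K,\kappa,\cre$.

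\subsection{Method}
Algorithm \ref{alg} follows the three-step outline of \cite{SF}. The improvement comes from the second step.

\begin{algorithm}[H]
\caption{TAIL-TESTED-ESTIMATION I}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\{Y_i,X_i\}_{i=1}^n$, parameters $o,\delta,K,\tau,t,\lambda,\lambda_s$, and optionally a matrix $\bar\Sigma$
\STATE $\{\tX_i\}\leftarrow$ THRESHOLDING$(\{X_i\},\tau)$
\STATE $w\leftarrow$ TAIL-WEIGHT$(\{\tX_i\},o,\delta,K,t,\bar\Sigma)$
\RETURN $\hat\beta\leftarrow$ WEIGHTED-HUBER-REGRESSION$(\{Y_i,\tX_i\},w,\lambda,\lambda_s)$
\end{algorithmic}
\end{algorithm}

For a matrix or tensor, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. The Huber function is $H(z)=z^2/2$ for $|z|\le1$ and $H(z)=|z|-1/2$ otherwise. Its derivative is $h(z)=\mathrm{sgn}(z)\min(|z|,1)$.

\subsubsection{THRESHOLDING}
As in \cite{FWZ,SF}, set $\tX_{ij}=\mathrm{sgn}(X_{ij})\min(|X_{ij}|,\tau)$. The vectors $\tx_i$ and $\tx$ are obtained from $x_i$ and $x$ in the same way.

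\subsubsection{TAIL-WEIGHT}
To motivate this step, suppose that $\Sigma$ is well conditioned and that the outliers sit at $Rv$, where $v$ is a unit vector with $s$ entries of size $s^{-1/2}$. They can move the estimator by about $\lambda\ep R$. A test of the covariance enforces only $\ep R^2\lesssim1$, which leads to $\sqrt\ep$. Finite kurtosis, however, also gives $\E x_j^2xx^\top\preceq K^4\Sigma$ for every coordinate $j$. Testing these $d$ matrices enforces $\ep R^4/s\lesssim1$, that is, $\ep R\lesssim s^{1/4}\ep^{3/4}$.

We modify this test in two ways. We cap the multiplier $x_j^2$, because only four moments exist. We also replace $\Sigma$ by the weighted second moment matrix
\[
\hat\Sigma_w=\frac1n\sum_{i=1}^nw_i\tX_i\tX_i^\top .
\]
This keeps the test linear in $w$ and avoids any use of $\|\Sigma\|_\op$.

Fix $t\in\{1,\dots,s\}$ and put $c_0=100K^4$. Let $\cU_t$ be the set of averages of $t$ elements, with repetitions allowed, of $\{0,\pm e_1,\dots,\pm e_d\}$. The main case is $t=1$. For $u\in\cU_t$, let $T_u$ be the sum of the $n-o$ smallest numbers among $\ip{u}{\tX_i}^2$, and define
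\[
m_u^2=\frac{2T_u}{n}+\frac{6c_0\rho}{\sqrt\ep},\qquad g_{ui}=\frac{\sqrt\ep\,\ip{u}{\tX_i}^2}{m_u^2}.
\]
For symmetric matrices, write $A\preceq_\eta B$ if $A\preceq B+U$ for some symmetric $U$ with $\|U\|_\infty\le\eta$. TAIL-WEIGHT returns any $w\in[0,1]^n$ with $\sum_iw_i\ge n-o$ that satisfies
\begin{align}
\frac1n\sum_{i=1}^nw_iH(g_{ui})&\le c_0\ep&&\text{for all }u\in\cU_t,\label{W1}\\
\frac1n\sum_{i=1}^nw_ih(g_{ui})\tX_i\tX_i^\top&\preceq_{5c_0\rho}4c_0\sqrt\ep\,\hat\Sigma_w&&\text{for all }u\in\cU_t,\label{W2}\\
\hat\Sigma_w&\preceq_{c_0\rho}\bar\Sigma&&\text{if }\bar\Sigma\text{ is supplied}.\label{W3}
\end{align}
It reports failure if there is no such $w$. The numbers $g_{ui}$ do not depend on $w$, so this is a semidefinite feasibility problem with bounded variables and size $(nd^t)^{O(1)}$. Solving it to inverse-polynomial accuracy affects only the constants below. For $t=1$, the running time is polynomial.

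\subsubsection{WEIGHTED-HUBER-REGRESSION}
The last step solves the convex problem
\begin{equation}\label{huber}
\hat\beta\in\mathop{\mathrm{argmin}}_{\beta\in\R^d}\ \frac{\lambda}{n}\sum_{i=1}^nw_iH\Big(\frac{Y_i-\tX_i^\top\beta}{\lambda}\Big)+\lambda_s\|\beta\|_1 .
\end{equation}

\subsection{Result}
For an index set $J$, let $v_J$ agree with $v$ on $J$ and vanish elsewhere.

\begin{definition}[Restricted eigenvalue condition]
The matrix $\Sigma$ satisfies $\mathrm{RE}(s,\cre,\kappa)$ if $\|v\|_\Sigma\ge\kappa\|v_J\|_2$ whenever $|J|\le s$ and $\|v_{J^c}\|_1\le\cre\|v_J\|_1$.
\end{definition}

\begin{assumption}\label{ass}
For some $\lambda>0$, $\kappa>0$ and $\cre>1$:
\begin{itemize}
\item[(i)] $x$ has finite kurtosis with constant $K$, $\max_j\Sigma_{jj}\le1$, and $\Sigma$ satisfies $\mathrm{RE}(s,\cre,\kappa)$;
\item[(ii)] $\Pp(|\xi|>\lambda/2)\le1/(9K^4)$;
\item[(iii)] $\E\,h(\xi/\lambda)\,x=0$.
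\end{itemize}
\end{assumption}

By Markov's inequality, (ii) holds if $\E|\xi|\le\sigma$ and $\lambda\ge18K^4\sigma$. Hence the hypotheses of \cite{SF}, where $\lambda$ is written $\lambda_o\sqrt n$ and is at least $18K^4(\sigma+1)$, imply Assumption \ref{ass}. Condition (iii) holds for every $\lambda$ if $x$ is centered and independent of $\xi$, but we do not assume independence.

\begin{theorem}\label{thm}
Suppose that Assumption \ref{ass} holds. For $t\in\{1,\dots,s\}$ and $\gamma\in[0,\infty]$, define
\begin{align}
\phi&=\Big(\frac st\Big)^{1/4}\Big(1+\frac{s^2L}{o}\Big)^{1/8}\ep^{3/4}+\Big(\frac st\Big)^{1/2}\ep,\label{phi}\\
r&=\sqrt{\frac{sL}{n}}+\Big(\frac{s^2L}{n}\Big)^{1/4}\sqrt\ep+\min\big\{\phi,\ \ep^{3/4}+\sqrt{\gamma\ep}\big\}.\label{rate}
\end{align}
If $\gamma=\infty$, no matrix $\bar\Sigma$ is supplied. Otherwise, let $\Sigma\preceq\bar\Sigma\preceq\Sigma+\gamma I$. There are constants $c,c_s,C>0$, depending only on $K,\kappa,\cre$, with the following property. If $r\le c$, $\tau=K\rho^{-1/2}$ and $\lambda_s=c_sr/\sqrt s$, then with probability at least $1-\delta$ Algorithm \ref{alg} does not fail, and
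\begin{equation}\label{bound}
\|\hat\beta-\beta^*\|_\Sigma+\|\hat\beta-\beta^*\|_2+s^{-1/2}\|\hat\beta-\beta^*\|_1\le C\lambda r .
\end{equation}
The same event works for all contaminations and all admissible $\bar\Sigma$.
\end{theorem}

\begin{remark}[Unknown covariance]
Take $t=1$ and $\gamma=\infty$. If $o\ge s^2L$, then \eqref{bound} gives \eqref{rough}. If $o<s^2L$ and $n\ge s^5L$, then $r$ is at most its value at $o=s^2L$, which is of order $\sqrt{sL/n}$. So \eqref{rough} holds again. The result covers, for example, $\Sigma=(I+\mathbf 1\mathbf 1^\top)/2$, for which \eqref{old} contains $\sqrt{d\ep}$. Larger $t$ replaces $s$ by $s/t$ in the last two terms of \eqref{rough}, in time $(nd^t)^{O(1)}$.
\end{remark}

\begin{remark}[Comparison with \eqref{old}]
The tuning in \cite{SF} uses $\|\Sigma\|_\op$. With this information we may take $t=1$, $\bar\Sigma=\|\Sigma\|_\op I$ and $\gamma=\|\Sigma\|_\op$. For $n\ge s^2L$, the order of $r$ is then never larger than that of the bracket in \eqref{old}. Even for bounded $\|\Sigma\|_\op$, it is strictly smaller whenever $n\ge s^3L$ and $sL\ll o\ll n/s$. For bounded $\|\Sigma\|_\op$ and $\ep\ge1/s$, the outlier term remains $\sqrt\ep$.

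The hypotheses are also weaker. For bounded $\|\Sigma\|_\op$, the condition $r\le c$ asks only that $\ep$ be below a constant and that $n\gtrsim sL+\ep^2s^2L$. The size of $\beta^*$ plays no role. Finally, \eqref{bound} is proportional to $\lambda$, which may be arbitrarily small when $\xi=0$.
\end{remark}

\begin{remark}[Known covariance]\label{rem:known}
Take $t=1$, $\bar\Sigma=\Sigma$ and $\gamma=0$. If $n\ge s^2L/\ep$ or $n\ge s^4L$, the same monotonicity argument gives
\[
\|\hat\beta-\beta^*\|_\Sigma\lesssim\lambda\big(\sqrt{sL/n}+\ep^{3/4}\big).
\]
This is the rate asked for in \cite{SF}, and it is attained in polynomial time.
\end{remark}

Since $\bar\Sigma$ may depend on the data, the last remark extends to some unknown covariances.

\begin{corollary}\label{cor}
Suppose that Assumption \ref{ass} holds and that every row of $\Sigma$ has at most $k\le s$ non-zero entries, with unknown positions and values. Let $r=\sqrt{sL/n}+(s^2L/n)^{1/4}\sqrt\ep+\sqrt k\,\ep^{3/4}$. If $r$ is below a constant depending on $K,\kappa,\cre$, then a polynomial-time estimator satisfies \eqref{bound} with probability at least $1-\delta$.
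\end{corollary}

A standard two-point argument shows that no estimator can improve the exponent $3/4$ under Assumption \ref{ass}.

\begin{proposition}\label{minimax}
Let $\lambda>0$ and $1\le o\le n$. There are two contaminated models satisfying Assumption \ref{ass} with $s=1$, $\Sigma=I$ and $K^4=3$ such that, for any estimator, $\Pp\{\|\hat\beta-\beta^*\|_2\ge(\lambda/4)(\ep/10)^{3/4}\}\ge0.4$ in at least one of them.
\end{proposition}

\subsection{Related work}
Liu and Novikov \cite{LN} study well-conditioned $\Sigma$ and noise that is independent of the covariates, although not necessarily i.i.d. Under a moment condition weaker than finite kurtosis, they obtain the error $\sqrt\ep$ from $n\gtrsim s^2\ep^{-1}\log d$ observations. With the same sample size, our outlier term is $\min\{\sqrt\ep,s^{1/4}\ep^{3/4}\}$. They also obtain $\ep^{3/4}$ from $n\gtrsim s^4\ep^{-3}\log d$ observations, assuming eight moments of each coordinate and a sum-of-squares proof of the fourth moment bound. Theorem \ref{thm} needs neither assumption. Their bounds are already free of $\|\beta^*\|$. We borrow their observation that thresholding changes the support coordinates of only a few observations.

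Hopkins and Tiegel \cite{HT} show that every fourth moment bound can be certified at the cost of a factor $d^{1/8}$. This leads to errors such as $d^{1/8}\ep^{3/4}$, with a sample size polynomial in $d$. To our knowledge, it is the best earlier polynomial-time guarantee below $\sqrt\ep$ for an unknown covariance and no certificate, apart from the factor $\sqrt s$ that comes from working coordinate by coordinate. The idea of examining $\sum_i\ip{u}{x_i}^2x_ix_i^\top$ for a short list of directions $u$ is taken from their work. Their list contains the data points. Ours is built from coordinate vectors by Maurey's sampling argument \cite{Pis}, and the resulting factor does not depend on $d$. It is smaller than theirs when $s<\sqrt d$.

Merad and Ga\"iffas \cite{MG} give a much faster coordinatewise method, whose outlier term in the comparison of \cite{SF} is $\sqrt{s\ep}$. For heavy-tailed sparse means, the algorithms of \cite{DKLP,IP} have error $\sqrt\ep$. Zhou et al.\ \cite{ZZZW} weaken the moment conditions for sparse regression, but without outliers.

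Filtering the covariates before Huber regression is due to Pensia, Jog and Loh \cite{PJL}. Without sparsity, they obtain $\ep^{3/4}$ for identity covariance and $\sqrt\ep$ for unknown covariance. Our use of \eqref{W3} adapts the stability argument of \cite{DKP,PJL}. The relation $\preceq_\eta$ is the dual form of the sparse PCA relaxation used in \cite{BDLS,SF}, and Corollary \ref{cor} uses covariance thresholding \cite{BL}.

\section{Case of coordinates with eight moments}\label{sec:eight}
We now add the condition
\begin{equation}\label{eight}
\max_{j}\E x_j^8\le K^8 .
\end{equation}
Informally, \eqref{rough} then holds for every $n\ge s^2L$, which is the sample size required in \cite{SF}.

\subsection{Method}
Under \eqref{eight}, the multipliers need no further capping. TAIL-TESTED-ESTIMATION II is Algorithm \ref{alg} with \eqref{W1} and \eqref{W2} replaced by
\begin{equation}\label{W4}
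\frac1n\sum_{i=1}^nw_i\tX_{ij}^2\,\tX_i\tX_i^\top\preceq_{7K^4c_0\rho}2K^4\hat\Sigma_w,\qquad j=1,\dots,d .
\end{equation}
It runs in polynomial time.

\subsection{Result}
\begin{theorem}\label{thm8}
Suppose that Assumption \ref{ass} and \eqref{eight} hold. Then Theorem \ref{thm} is valid for TAIL-TESTED-ESTIMATION II, with $\tau=K\rho^{-1/4}$ and with \eqref{phi} replaced by
\begin{equation}\label{phi8}
\phi=s^{1/4}\Big(1+\frac{s^2L}{n}\Big)^{1/8}\ep^{3/4}+s^{1/2}\ep .
\end{equation}
\end{theorem}

In particular, suppose that $\Sigma\preceq I$ and $n\ge s^2L$. Taking $\bar\Sigma=I$ gives
\begin{equation}\label{clean}
\|\hat\beta-\beta^*\|_2\lesssim\lambda\Big(\sqrt{sL/n}+\min\{s^{1/4}\ep^{3/4},\sqrt\ep\}\Big).
\end{equation}

To examine the power of $s$, we use the low-degree framework \cite{KWB}. Let $Q$ be the law of $n$ observations with $x\sim N(0,I)$ and an independent Rademacher response. This is an uncontaminated model with $\beta^*=0$ and $\lambda=4$.

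\begin{proposition}\label{lowdeg}
Let $0<p\le1/2$ and $0<\mu\le1/48$. Consider either
\[
\text{(a) }k=2,\qquad\text{or}\qquad\text{(b) }k=3\text{ and }\mu^2=p/(2-2p).
\]
For each support $J$ of size $s$, there are a model and an outlier distribution with the following properties. The model satisfies Assumption \ref{ass} and \eqref{eight} with $K=2$, $\lambda=4$, $\|\beta^*\|_2\ge\mu$ and $I/2\preceq\Sigma\preceq I$. In case (a), $\Sigma=I$. Let $P$ be the law of the data when $J$ is uniformly random and each observation is independently replaced by an outlier with probability $p$. If $D\ge1$ and $\omega:=11\mu^2D/(p^2s)\le1/2$, then every polynomial $f$ of degree at most $D$ in the data satisfies
\begin{equation}\label{ld}
(\E_Pf-\E_Qf)^2\le\big\{\exp(8np^2\omega^k+2s^2/d)-1\big\}\,\mathrm{Var}_Qf .
\end{equation}
\end{proposition}

\begin{remark}[The factor $s^{1/4}$]
Fix $a\in[0,1/4)$ and $0<\alpha<1/2-2a$. In case (b), let $s\to\infty$ with $d=s^3$, $n\asymp s^{2+\alpha}$, $p=s^{2\alpha-1}$, $o=\lceil2pn\rceil$ and $D\asymp s^{\alpha/4}$. The factor in braces in \eqref{ld} tends to zero. On the other hand, $\sqrt{sL/n}+s^a\ep^{3/4}\ll\mu$, so an estimator with this error would distinguish $P$ from $Q$. Replacing $s^{1/4}$ by $s^a$ in \eqref{clean} would therefore solve a testing problem on which all polynomials of degree $s^{\alpha/4}$ fail.

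This is evidence of hardness, not a proof for all efficient algorithms. It also concerns only $n$ close to $s^2$. We do not determine the best power of $s$ for much larger $n$.
\end{remark}

\begin{remark}[The second term of \eqref{rate}]
This term is dominated by the first unless $n\ep^2\ge1$. In case (a), let $np^2\ge1$, $d\gg s^2$, $D\to\infty$ and $\mu=\sqrt p\,(s^2/n)^{1/4}D^{-3/4}\le1/48$. The factor in braces again tends to zero. Taking $D$ polylogarithmic shows that the second term is necessary in the same sense, up to logarithms, even when $\Sigma=I$ is known.
\end{remark}

\subsection{Related work}
Condition \eqref{eight} is the coordinatewise condition of \cite{LN}, and Theorem \ref{thm8} does not use their certificate. They also prove a statistical query lower bound against errors below $\sqrt\ep$ for $n\le s^{3.99}$. It requires $\ep\gtrsim1/\log d$ and $s\ge d^{0.01}$, so it is compatible with our improvement for $\ep<1/s$.

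Proposition \ref{lowdeg} is a variant of the hidden-direction constructions of \cite{DKS,DKKPP}, included to show that our upper bounds are sharp. The threshold in case (a) was identified for robust sparse regression by Brennan and Bresler \cite{BB}, using reductions from variants of the planted clique problem.

\appendix
\section{Key propositions for Theorems \ref{thm} and \ref{thm8}}
Let $\E_n$ denote the average over the \emph{uncontaminated} sample. Define
\[
S=\frac{4(1+\cre)^2s}{\kappa^2},\qquad \cV=\{v\in\R^d:\|v\|_\Sigma\le1,\ \|v\|_1\le\sqrt S\}.
\]
The restricted eigenvalue condition applied to $e_1$ gives $\kappa\le1$, so $s\le S\lesssim s$.

In Appendices A--D we work in the setting of either theorem, and we assume $\rho\le1$ and $4c_0\sqrt\ep\le1$. Both follow from $r\le c$ for small $c$, because $r\ge\max(\rho,\ep^{3/4})$. In either setting, the choice of $\tau$ and Markov's inequality give
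\begin{equation}\label{T}
\tau^2\le K^2/\rho,\qquad \Pp(|x_j|>\tau)\le\rho^2 .
\end{equation}
By the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{T2}
\E|x_j-\tx_j|\le\rho,\qquad \E(x_j-\tx_j)^2\le K^2\rho .
\end{equation}

The first proposition collects the properties of the sample on which the weights rely.

\begin{proposition}\label{p:event}
With probability at least $1-\delta/3$,
\begin{align}
&\|\E_n\tx\tx^\top-\Sigma\|_\infty\le c_0\rho,\label{E1}\\
&\E_nH(\tx^\top M\tx)\le c_0\ep\quad\text{for all }M\succeq0\text{ with }\ip{\Sigma}{M}\le\sqrt\ep,\ \|M\|_1\le\ep/\rho,\label{E2}
\end{align}
and, in the setting of Theorem \ref{thm8},
\begin{equation}\label{E3}
\|\E_n\tx^{\otimes4}-\E x^{\otimes4}\|_\infty\le c_0\rho .
\end{equation}
\end{proposition}

The next two propositions are deterministic consequences of this event. They apply to both algorithms.

\begin{proposition}\label{p:feas}
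On the event of Proposition \ref{p:event}, the indicator vector $w^\circ$ of $\cI$ is feasible. Moreover, for all $u\in\cU_t$,
\begin{equation}\label{mu}
\max\{\|u\|_\Sigma^2,\rho/\sqrt\ep\}\le m_u^2\le2\|u\|_\Sigma^2+8c_0\rho/\sqrt\ep .
\end{equation}
\end{proposition}

For $w\in[0,1]^n$, let $\bar w_i=1-w_i$ on $\cI$ and $\bar w_i=1$ on $\cO$. This is the weight lost by the $i$th uncontaminated observation. If $w$ is feasible, then $\sum_i\bar w_i\le2o$. We measure the total effect of contamination and weighting by
\[
\Gamma(w)=\sup_{v\in\cV}\Big\{\frac1n\sum_{i\in\cO}w_i|\ip{v}{\tX_i}|+\frac1n\sum_{i=1}^n\bar w_i|\ip{v}{\tx_i}|\Big\}.
\]

\begin{proposition}\label{p:infl}
On the event of Proposition \ref{p:event}, every feasible $w$ satisfies $\Gamma(w)\lesssim r$.
\end{proposition}

The last proposition converts a bound on $\Gamma(w)$ into an error bound.

\begin{proposition}\label{p:reg}
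Fix $\bar r\ge166K\sqrt S\rho$, and let
\[
\lambda_s=2\,\frac{\cre+1}{\cre-1}\,\frac{\bar r}{\sqrt S},\qquad R=8\lambda_s\sqrt S .
\]
Suppose that $R\le1/(5K^2)$. With probability at least $1-\delta/9$, for every contamination and every $w\in[0,1]^n$ with $\Gamma(w)\le\bar r/2$, each solution of \eqref{huber} satisfies $\hat\beta-\beta^*\in\lambda R\,\cV$.
\end{proposition}

\section{Auxiliary lemmas}
\begin{lemma}\label{l:emp}
Let $(Z_i,\zeta_i)_{i=1}^n$ be independent copies of $(Z,\zeta)$, where $Z\in\R^m$ and $m\le d^4$. Suppose that each coordinate of $Z$ has second moment at most $B^2$ and absolute value at most $B/\rho$. Let $\ell(\cdot,\zeta)$ be $1$-Lipschitz with $\ell(0,\zeta)=0$. For fixed $b>0$, with probability at least $1-\delta/9$,
\[
W:=\sup_{\|u\|_1\le b}\big|(\E_n-\E)\,\ell(\ip{u}{Z},\zeta)\big|\le80Bb\rho .
\]
\end{lemma}
\begin{proof}
Let $\alpha_i$ be independent Rademacher variables. We apply symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, and then Bernstein's maximal inequality \cite[Corollary 2.6]{BLM}. Since $\log(2m)\le5L$,
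\[
\E W\le4b\,\E\Big\|\frac1n\sum_i\alpha_iZ_i\Big\|_\infty\le4b\Big(B\sqrt{\frac{2\log(2m)}{n}}+\frac{B\log(2m)}{\rho n}\Big)\le33Bb\rho .
\]
For a class of centered functions with variances at most $\varsigma^2$ and absolute values at most $U$, Bousquet's inequality \cite{Bou} gives $W\le2\E W+\varsigma\sqrt{2z/n}+2Uz/n$ with probability at least $1-e^{-z}$. Take $\varsigma=Bb$, $U=2Bb/\rho$ and $z=2L$, and note that $e^{-2L}\le\delta/9$.
\end{proof}

\begin{lemma}\label{l:dual}
$A\preceq_\eta B$ if and only if $\ip{A}{M}\le\ip{B}{M}+\eta\|M\|_1$ for all $M\succeq0$.
\end{lemma}
\begin{proof}
Let $M$ range over positive semidefinite matrices of trace one, and $U$ over symmetric matrices with $\|U\|_\infty\le\eta$. The minimax theorem gives
\[
\min_U\max_M\ip{A-B-U}{M}=\max_M\{\ip{A-B}{M}-\eta\|M\|_1\}.
\]
Each of the two conditions says that this number is not positive.
\end{proof}

\begin{lemma}[Maurey's argument]\label{l:maurey}
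For $v\in\cV$ and $t\le s$, there is a random $u\in\cU_t$ with $\E_uu=v/\sqrt S$ and $\E_u\|u\|_\Sigma^2\le2/t$. Moreover, $\|v\|_2\lesssim1$.
\end{lemma}
\begin{proof}
Average $t$ independent vectors, each equal to $\mathrm{sgn}(v_j)e_j$ with probability $|v_j|/\sqrt S$ and to $0$ with the remaining probability. Since $\Sigma_{jj}\le1$, we get $\E_u\|u\|_\Sigma^2\le\|v\|_\Sigma^2/S+1/t\le2/t$. Now take $t=s$. Then $u$ is $s$-sparse, so $\kappa\|u\|_2\le\|u\|_\Sigma$. Hence $\|v\|_2^2\le S\,\E_u\|u\|_2^2\le2S/(s\kappa^2)$.
\end{proof}

The next lemma is uniform in the multipliers $a_i$. It therefore applies to multipliers computed from the contaminated data.

\begin{lemma}\label{l:res}
Suppose that \eqref{E1} and \eqref{E2} hold. For all $M\succeq0$ and all $a\in[0,1]^n$ with $\sum_ia_i^2\le2c_0o$,
\begin{align}
\frac1n\sum_ia_i\,\tx_i^\top M\tx_i&\le2c_0\big(\sqrt\ep\ip{\Sigma}{M}+\rho\|M\|_1\big),\label{up}\\
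\frac1n\sum_i(1-a_i)\,\tx_i^\top M\tx_i&\ge(1-2c_0\sqrt\ep)\ip{\Sigma}{M}-3c_0\rho\|M\|_1 .\label{low}
\end{align}
\end{lemma}
\begin{proof}
Both claims are homogeneous in $M$. For $M\ne0$, rescale so that $\sqrt\ep\ip{\Sigma}{M}+\rho\|M\|_1=\ep$. Then \eqref{E2} applies to $M$. For $a\in[0,1]$ and $z\ge0$ we have $az\le a^2/2+H(z)$. Thus the left side of \eqref{up} is at most $c_0\ep+c_0\ep$, as claimed. By \eqref{E1}, $\E_n\tx^\top M\tx\ge\ip{\Sigma}{M}-c_0\rho\|M\|_1$. Subtracting \eqref{up} gives \eqref{low}.
\end{proof}

\section{Proofs of the key propositions}
\subsection{Proof of Proposition \ref{p:event}}
The entries of $Z=\tx\tx^\top$ have second moments at most $K^4$ and, by \eqref{T}, absolute values at most $K^2/\rho$. Lemma \ref{l:emp} with $\ell(z)=z$ and $b=1$ gives $\|(\E_n-\E)Z\|_\infty\le80K^2\rho$. The product $\tx_j\tx_k$ lies between $0$ and $x_jx_k$, and it equals $x_jx_k$ outside an event of probability at most $2\rho^2$. Hence $|\E\tx_j\tx_k-\Sigma_{jk}|\le\sqrt2K^2\rho$, which proves \eqref{E1}.

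In the setting of Theorem \ref{thm8}, the entries of $\tx^{\otimes4}$ have second moments at most $K^8$ and absolute values at most $\tau^4=K^4/\rho$. The same argument bounds the deviation by $80K^4\rho$ and the bias by $2K^4\rho$. This proves \eqref{E3}.

Now let $M$ be as in \eqref{E2}. The spectral decomposition of $M$, Minkowski's inequality and finite kurtosis give
\begin{equation}\label{mink}
\E(x^\top Mx)^2\le K^4\ip{\Sigma}{M}^2 ;
\end{equation}
this holds for every $M\succeq0$. We also have $\tx^\top M\tx\le2x^\top Mx+2(x-\tx)^\top M(x-\tx)$. On $[0,\infty)$, the function $H$ is increasing, $1$-Lipschitz and at most $z^2/2$. Together with \eqref{T2}, this yields
\[
\E H(\tx^\top M\tx)\le2K^4\ip{\Sigma}{M}^2+2K^2\rho\|M\|_1\le4K^4\ep .
\]
Lemma \ref{l:emp} with $Z=\tx\tx^\top$, $\ell=H$ and $b=\ep/\rho$ bounds the deviation by $80K^2\ep$, uniformly in $M$. This proves \eqref{E2}. We used the lemma at most three times, so the failure probability is at most $\delta/3$.\qed

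\subsection{Proof of Proposition \ref{p:feas}}
Let $u\in\cU_t$, so that $\|u\|_1\le1$. Since $|\cI|\ge n-o$, \eqref{E1} gives $T_u/n\le\E_n\ip{u}{\tx}^2\le\|u\|_\Sigma^2+c_0\rho$. At least $n-2o$ terms of $T_u$ have indices in $\cI$. Apply \eqref{low} with $M=uu^\top$, taking for $a$ the indicator of all other indices. This gives $T_u/n\ge\|u\|_\Sigma^2/2-3c_0\rho$. The two bounds imply \eqref{mu}.

Clearly $\sum_iw_i^\circ\ge n-o$. By \eqref{E1},
\[
\hat\Sigma_{w^\circ}\preceq\E_n\tx\tx^\top\preceq_{c_0\rho}\Sigma\preceq\bar\Sigma,
\]
so \eqref{W3} holds. Taking $a=1-w^\circ$ in \eqref{low}, we also obtain
\begin{equation}\label{self}
\ip{\Sigma}{M}\le2\ip{\hat\Sigma_{w^\circ}}{M}+6c_0\rho\|M\|_1\qquad\text{for all }M\succeq0 .
\end{equation}

By \eqref{mu}, the matrix $M_u=\sqrt\ep\,uu^\top/m_u^2$ satisfies the conditions in \eqref{E2}. For $i\in\cI$ we have $g_{ui}=\tx_i^\top M_u\tx_i$, so \eqref{W1} holds.

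Next put $a_i=w_i^\circ h(g_{ui})$. Since $h^2\le2H$, \eqref{W1} gives $\sum_ia_i^2\le2c_0o$. By \eqref{up} and \eqref{self},
\[
\frac1n\sum_ia_i\tX_i^\top M\tX_i\le4c_0\sqrt\ep\ip{\hat\Sigma_{w^\circ}}{M}+(12c_0^2\sqrt\ep+2c_0)\rho\|M\|_1 .
\]
As $12c_0^2\sqrt\ep\le3c_0$, Lemma \ref{l:dual} gives \eqref{W2}.

In the setting of Theorem \ref{thm8}, \eqref{mink} and the Cauchy--Schwarz inequality give $\E x_j^2x^\top Mx\le K^4\ip{\Sigma}{M}$. By \eqref{E3} and \eqref{self},
\[
\frac1n\sum_{i\in\cI}\tX_{ij}^2\,\tX_i^\top M\tX_i\le K^4\ip{\Sigma}{M}+c_0\rho\|M\|_1\le2K^4\ip{\hat\Sigma_{w^\circ}}{M}+7K^4c_0\rho\|M\|_1 .
\]
Lemma \ref{l:dual} gives \eqref{W4}.\qed

\subsection{Proof of Proposition \ref{p:infl}}
Fix a feasible $w$ and $v\in\cV$. By the Cauchy--Schwarz inequality and \eqref{up} with $a=\bar w$,
\[
\frac1n\sum_i\bar w_i|\ip{v}{\tx_i}|\le\big\{2\ep\cdot2c_0(\sqrt\ep+S\rho)\big\}^{1/2}\lesssim\ep^{3/4}+\sqrt{\ep s\rho}\le r .
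\]
Here $\sqrt{\ep s\rho}$ is the second term of \eqref{rate}. For the outliers, put
\[
z_i=\ip{v}{\tX_i},\qquad V=\frac1n\sum_{i\in\cO}w_iz_i^2 .
\]
Their contribution to $\Gamma(w)$ is at most $\sqrt{\ep V}$, so it suffices to show that $\sqrt{\ep V}\lesssim r$. By \eqref{E1},
\begin{equation}\label{tot}
v^\top\hat\Sigma_wv\le1+c_0S\rho+V .
\end{equation}

\paragraph{Step 1: constraints \eqref{W1} and \eqref{W2}.}
Put $A=s/t\ge1$ and $\Delta=s\rho/\sqrt\ep=(s^2L/o)^{1/2}$. For $g\ge0$,
\begin{equation}\label{factor}
g=h(g)\max(1,g)\le h(g)\{1+H(g)\}.
\end{equation}
Recall that $\ip{u}{\tX_i}^2=m_u^2\ep^{-1/2}g_{ui}$. For each $u\in\cU_t$, the Cauchy--Schwarz inequality therefore gives
\begin{align*}
\Big(\frac1n\sum_{i\in\cO}w_i\ip{u}{\tX_i}z_i\Big)^2
&\le\frac{m_u^2}{\sqrt\ep}\Big(\frac1n\sum_{i\in\cO}w_i\{1+H(g_{ui})\}\Big)\Big(\frac1n\sum_{i=1}^nw_ih(g_{ui})z_i^2\Big)\\
&\le\frac{m_u^2}{\sqrt\ep}\,(1+c_0)\ep\,\big(4c_0\sqrt\ep\,v^\top\hat\Sigma_wv+5c_0S\rho\big)\\
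&\lesssim m_u^2\,\ep\,(1+\Delta+V).
\end{align*}
The second line uses \eqref{W1} and \eqref{W2}. The third uses \eqref{tot} and $s\rho\le\Delta$.

Let $u$ be the random vector of Lemma \ref{l:maurey}. Then
\[
V=\sqrt S\;\E_u\,\frac1n\sum_{i\in\cO}w_i\ip{u}{\tX_i}z_i ,
\]
and \eqref{mu} gives $S\,\E_um_u^2\lesssim A+\Delta$. By Jensen's inequality,
\[
V^2\lesssim\ep(A+\Delta)(1+\Delta+V).
\]
Solving this quadratic inequality and using $(A+\Delta)(1+\Delta)\le2A(1+\Delta)+\Delta^2$, we find
\[
V\lesssim\ep A+\sqrt{\ep A(1+\Delta)}+\sqrt\ep\,\Delta .
\]
Since $\sqrt\ep\,\Delta=s\rho$, it follows that $\sqrt{\ep V}\lesssim\phi+\sqrt{\ep s\rho}$, with $\phi$ as in \eqref{phi}.

\paragraph{Step 2: constraint \eqref{W4}.}
For the second algorithm, write $V=\sum_jv_j\,n^{-1}\sum_{i\in\cO}w_i\tX_{ij}z_i$. The Cauchy--Schwarz inequality, \eqref{W4} and \eqref{tot} give
\[
V^2\le S\ep\,\max_j\frac1n\sum_{i=1}^nw_i\tX_{ij}^2z_i^2\lesssim s\ep(1+s\rho+V).
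\]
Hence $V\lesssim s\ep+\sqrt{s\ep(1+s\rho)}$, and $\sqrt{\ep V}\lesssim\phi$ with $\phi$ as in \eqref{phi8}.

\paragraph{Step 3: constraint \eqref{W3}.}
If $\gamma<\infty$, then $v^\top\hat\Sigma_wv\le\|v\|_\Sigma^2+\gamma\|v\|_2^2+c_0S\rho$. By \eqref{low} with $a=\bar w$, the indices in $\cI$ contribute at least $\|v\|_\Sigma^2-2c_0\sqrt\ep-3c_0S\rho$ to the left side. Subtracting and using $\|v\|_2\lesssim1$ gives $V\lesssim\gamma+\sqrt\ep+s\rho$. Thus $\sqrt{\ep V}\lesssim\sqrt{\gamma\ep}+\ep^{3/4}+\sqrt{\ep s\rho}$.

Combining Step 3 with Step 1 or Step 2 gives $\sqrt{\ep V}\lesssim r$.\qed

\subsection{Proof of Proposition \ref{p:reg}}
Let $\ell(z,\zeta)=H(\zeta-z)-H(\zeta)$. This function is $1$-Lipschitz in $z$, and $|\ell(z,\zeta)|\le|z|$. Substitute $\beta=\beta^*+\lambda v$ in \eqref{huber}. Then $(\hat\beta-\beta^*)/\lambda$ minimizes the convex function
\[
F(v)=G(v)+\lambda_s\big(\|\beta^*/\lambda+v\|_1-\|\beta^*/\lambda\|_1\big),\qquad
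G(v)=\frac1n\sum_iw_i\,\ell\Big(\tX_i^\top v,\frac{Y_i-\tX_i^\top\beta^*}{\lambda}\Big).
\]
Since $F(0)=0$, it suffices to show that $F>0$ on the boundary of the convex body $R\cV$.

\paragraph{Step 1: a lower bound on $G$.}
Let $v\in R\cV$ and $\zeta=(y-\tx^\top\beta^*)/\lambda$, where $y=x^\top\beta^*+\xi$. By the definition of $\Gamma$,
\[
G(v)\ge\E_n\ell(\tx^\top v,\zeta)-R\,\Gamma(w).
\]
Apply Lemma \ref{l:emp} with $Z=\tx$, $B=K$ and $b=R\sqrt S$. With probability at least $1-\delta/9$, replacing $\E_n$ by $\E$ costs at most $80KR\sqrt S\rho$, uniformly in $v$. By \eqref{T2}, replacing $\tx^\top v$ by $x^\top v$ then costs at most $R\sqrt S\rho$.

We have $\zeta=\xi/\lambda$ unless a coordinate in the support of $\beta^*$ is thresholded. By \eqref{T}, that event has probability at most $s\rho^2$. So replacing $\zeta$ by $\xi/\lambda$ costs at most $2\E|x^\top v|\mathbf 1\{\zeta\ne\xi/\lambda\}\le2R\sqrt s\rho$. The total cost is at most $R\bar r/2+83KR\sqrt S\rho\le R\bar r$.

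Put $z=x^\top v$. The quantity $\ell(z,\xi/\lambda)+h(\xi/\lambda)z$ is non-negative by convexity. It equals $z^2/2$ when $|z|\le1/2$ and $|\xi|\le\lambda/2$. Assumption \ref{ass} therefore gives
\begin{align*}
\E\ell(z,\xi/\lambda)&\ge\tfrac12\big(\E z^2-\E z^2\mathbf 1\{|\xi|>\lambda/2\}-4\E z^4\big)\\
&\ge\tfrac12\|v\|_\Sigma^2\big(1-\tfrac13-4K^4R^2\big)\ge\tfrac14\|v\|_\Sigma^2 .
\end{align*}
We conclude that
\begin{equation}\label{G}
G(v)\ge\tfrac14\|v\|_\Sigma^2-R\bar r\qquad\text{for all }v\in R\cV .
\end{equation}

\paragraph{Step 2: the boundary.}
A boundary point of $R\cV$ has $\|v\|_\Sigma=R$ or $\|v\|_1=R\sqrt S$. Suppose first that $\|v\|_\Sigma=R$. We have $\bar r\le R/16$ and $\lambda_s\|v\|_1\le R^2/8$, so \eqref{G} gives $F(v)\ge R^2/16>0$.

Suppose next that $\|v\|_1=R\sqrt S$, and let $J$ be the support of $\beta^*$. If $\|v_{J^c}\|_1\le\cre\|v_J\|_1$, the restricted eigenvalue condition would give
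\[
\|v\|_1\le(1+\cre)\sqrt s\,\|v\|_\Sigma/\kappa\le R\sqrt S/2,
\]
which is false. Hence $\|v_{J^c}\|_1>\cre\|v_J\|_1$, and the penalty part of $F(v)$ is at least
\[
\lambda_s(\|v_{J^c}\|_1-\|v_J\|_1)\ge\lambda_s\frac{\cre-1}{\cre+1}\|v\|_1=2R\bar r .
\]
By \eqref{G}, $F(v)\ge R\bar r>0$.\qed

\section{Proofs of Theorems \ref{thm} and \ref{thm8} and Corollary \ref{cor}}
\subsection{Proof of the theorems}
On the event of Proposition \ref{p:event}, the weight program is feasible by Proposition \ref{p:feas}. By Proposition \ref{p:infl} and $r\ge\sqrt s\rho$, there is $C_1=C_1(K,\kappa,\cre)$ such that $\bar r=C_1r$ satisfies $\bar r\ge166K\sqrt S\rho$ and $\Gamma(w)\le\bar r/2$ for every feasible $w$.

Apply Proposition \ref{p:reg} with this $\bar r$. Its penalty parameter has the form $c_sr/\sqrt s$, which defines $c_s$. Its radius satisfies $R\lesssim r$, so $R\le1/(5K^2)$ when $c$ is small. Thus $\hat\beta-\beta^*\in\lambda R\cV$ with probability at least $1-\delta$. The definition of $\cV$ and Lemma \ref{l:maurey} give \eqref{bound}. Both events involve only the uncontaminated sample, and neither involves $\bar\Sigma$.\qed

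\subsection{Proof of Corollary \ref{cor}}
Work on the event of Proposition \ref{p:event}, and run TAIL-WEIGHT with $t=1$ and no $\bar\Sigma$. Decompose
\[
\hat\Sigma_w-\Sigma=(\E_n\tx\tx^\top-\Sigma)+\frac1n\sum_{i\in\cO}w_i\tX_i\tX_i^\top-\frac1n\sum_i\bar w_i\tx_i\tx_i^\top .
\]
Both sums are positive semidefinite, so their entries are bounded by their largest diagonal entries. By \eqref{factor} and \eqref{W1}, the $j$th diagonal entry of the first is at most $(1+c_0)m_{e_j}^2\sqrt\ep$. By \eqref{up}, that of the second is at most $2c_0(\sqrt\ep+\rho)$. Together with \eqref{E1} and \eqref{mu}, this gives
\[
\|\hat\Sigma_w-\Sigma\|_\infty\le\eta:=20c_0^2(\sqrt\ep+\rho).
\]

Let $\Sigma'$ be obtained from $\hat\Sigma_w$ by setting to zero all entries of absolute value at most $\eta$. The symmetric matrix $\Sigma'-\Sigma$ has at most $k$ non-zero entries per row, each of size at most $2\eta$. Its operator norm is therefore at most $2k\eta$. So $\bar\Sigma=\Sigma'+2k\eta I$ is admissible in Theorem \ref{thm} with $\gamma=4k\eta$. Finally, $\sqrt{\gamma\ep}\lesssim\sqrt k\,\ep^{3/4}+\sqrt{\ep s\rho}$, because $k\le s$.\qed

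\section{Proofs of Propositions \ref{minimax} and \ref{lowdeg}}
In both proofs, $y$ is a Rademacher variable, $z\in\R^d$ is independent of $y$, and $x=yz$. Then $\E x=0$, $\Sigma=\E zz^\top$ and $\xi=y(1-z^\top\beta^*)$. For $\lambda=4$,
\begin{equation}\label{score}
h(\xi/\lambda)\,x=h\big((1-z^\top\beta^*)/4\big)\,z .
\end{equation}

\subsection{Proof of Proposition \ref{minimax}}
By rescaling the responses, we may take $\lambda=4$. Put $p=\ep/10$. Let $z$ have independent coordinates, with $z_2,\dots,z_d$ Rademacher. In model $\pm$, let $z_1=\pm p^{-1/4}$ with probability $p$. Otherwise, let $z_1$ be a Rademacher variable times $\{(1-\sqrt p)/(1-p)\}^{1/2}$.

The coordinates of $x$ are independent and symmetric, with variance $1$ and fourth moment at most $2$. Hence $\Sigma=I$, and $K^4=3$ is admissible. Take $\beta^*=\E z=\pm p^{3/4}e_1$. Then $|\xi|\le2$, and \eqref{score} has mean $(\E z-\beta^*)/4=0$. So Assumption \ref{ass} holds.

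By Markov's inequality, with probability at least $0.9$ at most $o$ observations have $|z_1|=p^{-1/4}$. In that case the adversary redraws them from the other mixture component, which is common to both models. The two laws of the observed data are then within total variation distance $0.1$ of the same law, and hence within $0.2$ of each other. The open balls of radius $p^{3/4}$ around the two parameters are disjoint. Therefore the two error probabilities sum to at least $0.8$.\qed

\subsection{Proof of Proposition \ref{lowdeg}}
\paragraph{Step 1: the models.}
Let $\theta=\mu$ in case (a) and $\theta=2^{-1/2}$ in case (b). In both cases, $\mu\le\theta\le\mu/\sqrt p$. Put $v=s^{-1/2}\sum_{j\in J}e_j$. Let the component of $z$ orthogonal to $v$ be standard Gaussian. Independently of it, let
\[
\ip{v}{z}=\mu B+\sqrt{1-\theta^2}\,G .
\]
Here $G\sim N(0,1)$, and $B$ is independent of $G$, equal to $1$ with probability $1-p$ and to $-(1-p)/p$ otherwise. The model is the conditional law given $B=1$. The other conditional law is the outlier distribution.

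In the model, $\Sigma=I-(\theta^2-\mu^2)vv^\top$, which has the stated properties. Every Gaussian variable $W$, centered or not, satisfies $\E W^4\le3(\E W^2)^2$ and $\E W^8\le105(\E W^2)^4$. Hence $K=2$ is admissible.

To define $\beta^*$, let $W\sim N(\mu,1-\theta^2)$ and $\psi(b)=4\E[h((1-bW)/4)W]$. Then $\psi(0)=\mu$, and for $0\le b\le1/2$,
\[
1\ge-\psi'(b)=\E W^2\mathbf 1\{|1-bW|<4\}\ge\E W^2-b^2\E W^4/9\ge1/4 .
\]
So $\psi$ has a root $b\in[\mu,4\mu]$. With $\beta^*=bv$, the mean of \eqref{score} vanishes along $v$ by the choice of $b$. It vanishes in the orthogonal directions by independence. Finally, $\Pp(|\xi|>2)\le b^2\E W^2\le1/144=1/(9K^4)$.

\paragraph{Step 2: Hermite coefficients.}
Let $\mathrm{He}_j$ be the monic Hermite polynomials. Under the mixture, put $\nu_j=\E\,\mathrm{He}_j(\ip{v}{z})/\sqrt{j!}$. Since $\E B=0$ and $\E B^2=(1-p)/p$, we have $\nu_j=0$ for $1\le j<k$. Comparing generating functions gives $\sqrt{j!}\,\nu_j=\E(\mu B+\mathrm i\theta G)^j$. We now use $(\E|G|^j)^{1/j}\le\sqrt j$ and $j!\ge(j/e)^j$. For $j\ge2$,
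\[
|\nu_j|\le e^{j/2}\,\E(\mu|B|+\theta)^j\le e^{j/2}\big\{(2\mu/\sqrt p)^j+p(2\mu/p)^j\big\}\le2p\,(2\sqrt e\,\mu/p)^j .
\]
Let $\Phi(q)=\sum_{j\ge0}\nu_j^2q^j$. Since $4e<11$ and $\omega\le1/2$, we obtain $\Phi(D/s)\le1+8p^2\omega^k$.

\paragraph{Step 3: polynomials of degree $D$.}
Under both $P$ and $Q$, the responses are uniform and independent of the vectors $z_i=Y_iX_i$. Averaging $f$ over the responses, with the $z_i$ fixed, preserves both means and does not increase the variance. We may therefore assume that $f$ is a polynomial of degree at most $D$ in $z_1,\dots,z_n$.

Expand $f$ in the orthonormal Hermite basis of $Q$. By the Cauchy--Schwarz inequality,
\[
(\E_Pf-\E_Qf)^2\le(\Lambda-1)\mathrm{Var}_Qf,
\]
where $\Lambda$ is the sum of the squared $P$-means of the basis elements of degree at most $D$. Given $J$, the basis element with multi-index $\alpha$ in a single observation has mean $\nu_{|\alpha|}(|\alpha|!/\alpha!)^{1/2}v^\alpha$. Summing over multi-indices gives $\Lambda=\E\Psi(N/s)$. Here $N=|J\cap J'|$ for an independent copy $J'$ of $J$, and $\Psi$ is the power series $\Phi^n$ truncated at degree $D$.

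The coefficients of $\Psi$ are non-negative, so
\[
\Psi(N/s)\le\max\{1,(N/D)^D\}\,\Psi(D/s)\le e^N\Phi(D/s)^n .
\]
Moreover,
\[
\E e^N=\sum_j(e-1)^j\,\E\binom Nj\le\sum_j(e-1)^j\binom sj\Big(\frac sd\Big)^j\le e^{2s^2/d}.
\]
Hence $\Lambda\le\exp(8np^2\omega^k+2s^2/d)$, which proves \eqref{ld}.\qed

\end{document}
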